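# The Exact Rate of Primal Averaging for Strongly Convex Constraint Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case convergence rate of Primal Averaging (PA), a Frank-Wolfe variant, for smooth convex functions over strongly convex sets. The rate is Θ(t^{-7/5}), strictly between the known O(1/t) guarantee and the O(1/t²) rate that holds when the averaged gradients stay away from zero. The upper bound holds in every norm and needs no further assumption on the loss. The lower bound holds on the Euclidean ball. We also show that a small random linear perturbation does not restore O(1/t²), even in the plane, and we give a deterministic modification of PA that does.

## 1 Introduction

Projecting onto a constraint set can be the most expensive part of a gradient method. Frank-Wolfe (FW) methods minimize a linear function over the set instead, usually at the price of an O(1/t) rate.

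**Primal Averaging (PA)** — Rector-Brooks, Wang and Mozafari (2019) advocate a variant due to Lan (2013) that passes an average of past gradients to the linear oracle. PA uses one gradient and one linear minimization per iteration, and it needs no problem constants. Over a strongly convex set, they bound its error by O(1/(g²t²)), where g is the smallest norm of an averaged gradient. They then propose a random perturbation of the loss to keep g away from zero.

If the minimizer is interior, however, the averaged gradients tend to zero. We ask what PA itself does when g is allowed to vanish. Our contributions, summarized in Table 1, are as follows.

1. Unmodified PA converges at rate O(t^{-7/5}) for every smooth convex loss over every strongly convex set. To our knowledge, no polynomial improvement over 1/t was known in this generality for an FW method with predefined step sizes.
2. The exponent 7/5 is exact.
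3. The O(1/t²) guarantee stated for randomly perturbed PA fails as a worst-case bound.
4. Changing the step size and rejecting uphill steps gives O(1/t²) for every smooth convex loss.

| Source | Method | Extra assumption | Rate |
|---|---|---|---|
| **This paper** | PA | None | Θ(t^{-7/5}) |
| **This paper** | Monotone PA | None | O(t^{-2}) |
| Lan (2013) | PA | None | O(1/t) |
| Pokutta (2026a) | FW | None | o(1/t) on each instance |
| Rector-Brooks et al. (2019) | PA | g bounded below | O(t^{-2}) |
| Garber and Hazan (2015) | FW with line search | Strongly convex loss | O(t^{-2}) |
| Pokutta (2026b) | Approximate projections | Strongly convex loss | O(t^{-4}) |

*Table 1: Rates for smooth convex losses over strongly convex sets.*

## 2 Related Work

**Standard FW** — Known polynomial speedups over curved sets assume a lower bound on the gradient (Levitin and Polyak 1966) or a growth condition on the loss (Garber and Hazan 2015). Without either, Pokutta (2026a) proves o(1/t) on each fixed instance, with no uniform rate. For strongly convex losses, Grimmer and Liu (2026) and Pokutta (2026b) identify t^{-4} as the optimal rate among all linear-oracle methods. We assume no growth condition.

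**Averaging methods** — Lan (2013) bounds the error of PA by the squared distances between consecutive oracle outputs. Rector-Brooks et al. (2019) control these distances when the oracle inputs are bounded away from zero. Kerdreux, d'Aspremont and Pokutta (2021) do the same for a related variant over uniformly convex sets. In our setting these distances need not tend to zero.

**Techniques** — Our potential comes from Lan's analysis. We keep the negative curvature term familiar from follow-the-leader (Huang et al. 2016). Lemma 2 is a discrete analogue of the virial identity of mechanics. Using an earlier iterate as a comparator is in the spirit of Shamir and Zhang (2013). Carderera, Besançon and Pokutta (2021) reject uphill steps in standard FW.

## 3 Background

### 3.1 Preliminaries

Fix a norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. Let $\Omega$ be a compact convex set of diameter $D$.

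**Definition 1.** The set $\Omega$ is *$\alpha$-strongly convex* if, for all $u,v\in\Omega$ and $\lambda\in[0,1]$, it contains the ball of radius $\lambda(1-\lambda)\frac\alpha2\|u-v\|^2$ around $\lambda u+(1-\lambda)v$.

The loss $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and $w^*$ minimizes it over $\Omega$. Write $B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. We use the standard bounds
$$\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|_*^2\le B_f(x,y)\le\tfrac L2\|x-y\|^2 .$$

We also use the interpolation theorem of Taylor, Hendrickx and Glineur (2017). In Euclidean space, finitely many triples $(x_t,g_t,f_t)$ are points, gradients and values of an $L$-smooth convex function if and only if
$$Q(s,t):=f_s-f_t-\langle g_t,x_s-x_t\rangle\ge\tfrac1{2L}\|g_s-g_t\|^2\quad\text{for all }s,t.\tag{1}$$

The symbols $O$, $\lesssim$ and $\asymp$ hide absolute constants in all theorems and proofs.

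### 3.2 A Brief Overview of PA

Given weights $\theta_t>0$, let $\Theta_t=\sum_{i\le t}\theta_i$ and $\gamma_t=\theta_t/\Theta_t$. Starting from $w_0=v_0\in\Omega$ and $G_0=0$, PA computes
$$x_t=(1-\gamma_t)w_{t-1}+\gamma_tv_{t-1},\qquad g_t=\nabla f(x_t),\qquad G_t=G_{t-1}+\theta_tg_t,$$
$$v_t\in\arg\min_{v\in\Omega}\langle G_t,v\rangle,\qquad w_t=(1-\gamma_t)w_{t-1}+\gamma_tv_t .$$
We call $x_t$ the *query*. Unless stated otherwise, $\theta_t=t$, so $\gamma_t=2/(t+1)$. This is Algorithm 2, option (A), of Rector-Brooks et al. (2019).

## 4 Exact Convergence Rate for Smooth Convex Functions

### 4.1 Upper Bound

All proofs are in Appendix A.

**Theorem 1.** *Let $f$ be convex and $L$-smooth, and let $\Omega$ be $\alpha$-strongly convex. For every starting point and every $t\ge1$, PA satisfies*
$$f(w_t)-f(w^*)\lesssim LD^2\left(t^{-7/5}+(\alpha D)^{-7/12}\,t^{-17/12}\right).$$

The curvature $\alpha$ appears only in the lower-order term.

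Informally, PA moves like a particle with momentum $-G_t$ and energy $E_t\ge\Theta_t(f(w_t)-f(w^*))$. The energy can rise only when the momentum is nearly zero, and then only by a constant. To gain energy repeatedly, the particle must swing back and forth. A swing of $n$ iterations dissipates at least order $E^2/n^3$, so a profitable swing has $n\gtrsim E^{2/3}$. Reaching energy $E$ therefore takes order $E^{5/3}$ iterations, which suggests $E_t\lesssim t^{3/5}$.

### 4.2 Matching Lower Bound

**Theorem 2.** *For every sufficiently large $T$, there are a dimension $d=O(T^{3/5}\log T)$, a 1-smooth convex $f$ on $\mathbb R^d$, and a starting point such that PA on the Euclidean unit ball satisfies*
$$f(w_T)-f(w^*)\gtrsim T^{-7/5}.$$
*Moreover, $G_t\ne0$ for $1\le t\le T$, so every oracle output is unique.*

## 5 Randomly Perturbed Functions

Theorem 1 of Rector-Brooks et al. (2019) applies PA to $f(w)+\theta\xi^Tw$, where $\xi$ is a uniformly random unit vector and $\theta$ is any number in $(0,\epsilon/4D]$. It states an error of order $dL/(\alpha^2\delta^2t^2)$ with probability $1-\delta$. The anti-concentration step in its proof concerns the gradient at a fixed point, whereas the queries depend on $\xi$. The next result shows that the stated bound does not hold in the worst case.

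**Theorem 3.** *For arbitrarily large $T$, there are a 1-smooth convex $f$ on $\mathbb R^2$, a starting point in the unit disc, and $\bar\theta>0$ with the following property. For every $\theta\in[0,\bar\theta]$ and every unit vector $\xi$, PA applied to $f(w)+\theta\xi^Tw$ on the disc has $f(w_T)-f(w^*)\gtrsim T^{-3/2}$.*

## 6 Monotone Primal Averaging

*Monotone PA* uses $\theta_t=t(t+1)$, so that $\gamma_t=3/(t+2)$. It keeps $w_t=w_{t-1}$ whenever the usual update of $w_t$ would increase $f$. This costs one loss evaluation per iteration and still needs no problem constants.

**Theorem 4.** *Under the assumptions of Theorem 1, Monotone PA satisfies*
$$f(w_t)-f(w^*)\lesssim\frac{LD^2+LD/\alpha}{t^2}.$$

## 7 Conclusion

Strong convexity of the constraint set alone improves the worst-case rate of PA to exactly $t^{-7/5}$, and a monotone version reaches $t^{-2}$. Our lower bounds concern the last iterate and use a loss that depends on the horizon. We leave open the rate of the best iterate and the exact exponent in fixed dimension $d\ge2$, which lies between $7/5$ and $3/2$. We also leave open the effect of a perturbation whose size is tuned to the horizon.

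## Appendix A: Proofs

### A.1 Proof of Theorem 1

Rescale so that $L=D=1$, which replaces $\alpha$ by $\alpha D$. Put $\rho=\max(1,4/\alpha)$ and
$$\ell_t=f(w_t)-f(w^*),\qquad\sigma_t=\langle G_t,w^*-v_t\rangle\in[0,\|G_t\|_*],\qquad E_t=\Theta_t\ell_t+\sigma_t .$$
Lemma 1 shows that $E_t$ grows only when $G_t$ is small. Lemma 2 will limit how often that happens.

**Lemma 1.** *For any weights,*
$$E_t-E_{t-1}\le\tfrac12\left(\Theta_t\gamma_t^2-\alpha\|G_{t-1}\|_*\right)\|v_t-v_{t-1}\|^2-\Theta_{t-1}B_f(w_{t-1},x_t).\tag{2}$$
*For $\theta_t=t$, we have $E_t\le t$, and for $S<T$,*
$$E_T-E_S+\tfrac14\sum_{S<t<T}\Theta_t\|g_{t+1}-g_t\|_*^2\le2\,\#\{t\in[S,T):\|G_t\|_*\le\rho\}.\tag{3}$$

*Proof.* Expand $f(w_t)$, $f(w_{t-1})$ and $f(w^*)$ around $x_t$. Since $\Theta_tw_t=\Theta_{t-1}w_{t-1}+\theta_tv_t$,
$$E_t-E_{t-1}=\Theta_tB_f(w_t,x_t)-\Theta_{t-1}B_f(w_{t-1},x_t)-\theta_tB_f(w^*,x_t)-\langle G_{t-1},v_t-v_{t-1}\rangle .$$
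Definition 1 with $\lambda\to0$ and the optimality of $v_{t-1}$ give
$$\langle G_{t-1},v_t-v_{t-1}\rangle\ge\tfrac\alpha2\|G_{t-1}\|_*\|v_t-v_{t-1}\|^2.$$
Together with $w_t-x_t=\gamma_t(v_t-v_{t-1})$, this proves (2).

For $\theta_t=t$ we have $\Theta_t\gamma_t^2\le2$, so $E_t\le t$. Comparing both gradients with $\nabla f(w_t)$ gives
$$\tfrac14\Theta_t\|g_{t+1}-g_t\|_*^2\le\Theta_tB_f(w_t,x_{t+1})+\|v_t-v_{t-1}\|^2 .$$
Hence the left side of (3) is at most $\sum_{S<t\le T}(2-\frac\alpha2\|G_{t-1}\|_*)\|v_t-v_{t-1}\|^2$. ∎

**Lemma 2.** *Let $\theta_t=t$, fix $x\in\Omega$, and put $M_t=\Theta_t\langle G_t,w_t-x\rangle$. Then*
$$M_t-M_{t-1}\ge t\left[\Theta_{t-1}(f(w_{t-1})-f(x))-\langle G_t,x-v_t\rangle-1\right].$$

*Proof.* The updates give $M_t-M_{t-1}=t\Theta_{t-1}\langle g_t,w_{t-1}-x\rangle+t\langle G_t,v_t-x\rangle$. By convexity,
$$\langle g_t,w_{t-1}-x\rangle\ge f(w_{t-1})-f(x)-B_f(w_{t-1},x_t).$$
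Finally, $\Theta_{t-1}B_f(w_{t-1},x_t)\le1$. ∎

*Proof of Theorem 1.* We show that $E_t\le K(t^{3/5}+(\rho t)^{7/12})$ for a large absolute constant $K$. Suppose this first fails at time $T$, and let $H$ be the right side at $T$. Since $H<E_T\le T$, we have $T>K$ and $\rho\le T$. Hence $H\ge K\rho$.

The bound at time $\lceil0.9T\rceil$ is at most $0.95H$. Let $S\ge0.9T$ be the last time before $T$ with $E_S\le0.95H$. On the interval $I=(S,T)$,
$$0.95H<E_t\le H,\qquad\Theta_t\ge0.81\,\Theta_T .$$
Call $t\in I$ *slow* if $\|G_t\|_*\le\rho$, *fast* if $\|G_t\|_*\ge0.01H$, and *low* if $\sigma_t\ge0.4H$. Every low time is fast. Let $N$ be one plus the number of slow times. By (3),
$$H\lesssim N,\qquad\sum_{t\in I}\|g_{t+1}-g_t\|_*^2\lesssim N/T^2.\tag{4}$$

Put $W=25\rho T/H$. Any two slow times $r<s$ have the following three properties.

**(a)** *If $[r,s]$ contains a fast time, then $\sum_{r<t<s}\|g_{t+1}-g_t\|_*^2\gtrsim H^2/(T^2(s-r)^3)$.*

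Let $V=\sum_{r<t<s}\|g_{t+1}-g_t\|_*$. Each of $g_{r+1},\dots,g_s$ is within $V$ of their weighted mean $(G_s-G_r)/(\Theta_s-\Theta_r)$. So every intermediate $G_t$ is within $T(s-r)V$ of the segment $[G_r,G_s]$. Thus $T(s-r)V\gtrsim H$, and Cauchy–Schwarz gives (a).

**(b)** *If $[r,s]$ contains no low time, then $s-r\le W$.*

Apply Lemma 2 with $x=w^*$. The bracket equals $E_{t-1}-\sigma_{t-1}-\sigma_t-1\ge0.1H$, while $|M_r|,|M_s|\le\rho T^2$. Sum over $r<t\le s$.

**(c)** *If $[r,s]$ contains no fast time and $m<r$ is low, then $s-r\le3W(s-m)/T$.*

Apply Lemma 2 with $x=w_m$. We have $\Theta_{t-1}\ell_{t-1}\ge0.94H$ and $\Theta_{t-1}\ell_m\le0.6H/0.81$, so the bracket is again at least $0.1H$. Both $w_r$ and $w_s$ are within $3(s-m)/T$ of $w_m$. Hence $|M_r|,|M_s|\le3\rho T(s-m)$, and summing gives (c).

The fast times split the slow times into groups. Let their spans be $[r_i,s_i]$ for $i=1,\dots,J$. By (a), (4) and the convexity of $x^{-3}$, any $k$ gaps between consecutive groups with total length at most $P$ satisfy
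$$k^4\le C_0NP^3/H^2\tag{5}$$
for an absolute $C_0$. In particular, $J\le1+(C_0NT^3/H^2)^{1/4}$.

Let $k$ be the least positive integer with $k^4>C_0NW^3/H^2$. For $i>k$, (5) forces $r_i-s_{i-k}>W$. By (b), there is a low time between $s_{i-k}$ and $r_i$. By (c),
$$s_i-r_i\le3W(s_i-s_{i-k})/T.$$
These bounds sum to at most $3kW$. For $i\le k$, (b) gives $s_i-r_i\le W$. Therefore
$$N\le1+J+4kW\lesssim1+W+N^{1/4}H^{-1/2}\left(T^{3/4}+W^{7/4}\right).$$
Solving for $N$ and using (4),
$$H\lesssim N\lesssim1+W+H^{-2/3}\left(T+W^{7/3}\right).$$
Substituting $W=25\rho T/H$ yields $H\lesssim T^{3/5}+(\rho T)^{7/12}$, with a constant independent of $K$. For large $K$ this is a contradiction. Since $\ell_t\le E_t/\Theta_t$, the theorem follows. ∎

### A.2 Proof of Theorem 2

We prescribe a *run*: sequences $v_t$ and $G_t$ such that $v_t$ minimizes $\langle G_t,\cdot\rangle$ over the unit ball. These determine $w_t$, $x_t$ and $g_t=(G_t-G_{t-1})/t$. We then choose values $f_t$ satisfying (1) for an absolute $L$. This suffices because PA is invariant under positive scaling of $f$. At first we allow $G_t=0$, in which case $v_t$ is arbitrary. We remove these ties at the end.

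**Setup** — Fix a unit vector $\mathbf e$ and write $x=x^\parallel\mathbf e+x^\perp$. Let $\mu$ be small, and let $0<R\le\mu$ with $2/R$ an integer. Define even functions $F_0,F$ on $\mathbb R$ by $F_0(0)=0$ and
$$F_0''(x)=\mu^2+\mu(1-x^2/R^2)_+^8,\qquad F(x)=F_0(x)+\tfrac12(|x|-R)_+^2 .$$
The run will bounce between the walls at $\pm R$, where $F\asymp\mu R^2$.

A time $\tau$ is a *stop* if $G_\tau=0$ and, after reflecting $\mathbf e$ if necessary,
$$w_{\tau-1}^\parallel=-R+(1-b)h,\qquad h=2/\tau,\quad b\in[0,0.9].$$
A *pass* consists of the times $t=\tau+k$, $1\le k\le n$, where $\tau+n$ is the next stop. Within a pass we use the scaled quantities
$$r=R/h,\quad U_k=w_t/h,\quad X_k=x_t/h,\quad\Gamma_k=g_t/h,\quad\hat F(x)=F(hx)/h^2,$$
and likewise $\hat F_0$. Let $\Delta$ denote the backward difference in $k$. Our passes have $n\asymp r\ge1$ and $\|w_t\|\lesssim R$, so
$$\Delta U_k=\tfrac\tau{t+1}(v_t-w_{t-1})=v_t+O(R),\qquad X_k=U_k-\tfrac\tau{t+1}(v_t-v_{t-1}).\tag{6}$$
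Each pass assigns $v_{\tau+n}$ provisionally, and the next pass overwrites it. No query of the current pass depends on that value.

**Straight passes** — These stay on the line $\mathbb R\mathbf e$, with $f_t=F(x_t^\parallel)$ and $g_t=F'(x_t^\parallel)\mathbf e$. The *depth* of a query is $|x_t^\parallel|-R$.

**Lemma 3.** *There is an absolute $\varepsilon_0>0$ such that, from any stop on the line with $1\le r\le\varepsilon_0/\mu$, some $v_\tau$ with $\|v_\tau\|<1$ produces a straight pass. Exactly two of its queries have positive depth. They lie on opposite sides, with depths in $[0.1h,0.9h]$.*

*Proof.* Choose the integer $n$ for which $\kappa_0=\frac23(n-2r+\frac{1-b}2)$ lies in $[\frac16,\frac56)$. Then $n\ge2$. For $|\kappa-\kappa_0|\le0.04$, take $v_\tau=-\frac{1+\kappa-b}2\mathbf e$ and $v_{\tau+k}=\mathbf e$. By (6), up to errors $O(Rr)$,
$$X_1^\parallel=-r-\kappa,\qquad X_k^\parallel=r+b'-(n-k)\quad(2\le k\le n),\qquad b'=\tfrac32\kappa_0-\tfrac12\kappa .$$
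This gives the claim about depths.

The function $\hat F_0'$ is odd, increasing and $2\mu$-Lipschitz. So the numbers $\hat F_0'(k-\frac{n+1}2)$ have nonpositive partial sums and total zero. Each differs from $(t/\tau)\hat F_0'(X_k^\parallel)$ by $O(\mu)$. Adding the two wall terms gives
$$\tfrac12G_{\tau+k}^\parallel\le-\kappa+O(\mu r)\quad(1\le k<n),\qquad\tfrac12G_{\tau+n}^\parallel=\tfrac32(\kappa_0-\kappa)+O(\mu r).$$
For small $\varepsilon_0$, the first bound is negative, so $\mathbf e$ is the correct oracle output. By the intermediate value theorem, some $\kappa$ makes $G_{\tau+n}=0$. Then $\tau+n$ is a stop with parameter $b'+O(Rr)\in[0,0.9]$. ∎

Begin with $v_t=0$ for $t<2/R$. Then $2/R$ is a stop with $r=1$ and $b=0$. Put $h_0=\mu R/\varepsilon_0$, and apply Lemma 3 until a pass contains a query of depth in $(0,2h_0)$.

Since $h$ changes by a factor $1-O(R)$ per pass, the lemma applies throughout, and the last pass has $h\in[h_0,20h_0]$. It ends at a stop
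$$\tau_*\asymp1/(\mu R).$$
It also contains a time $t^\circ$ whose query differs from every other query so far.

**Spiral passes** — To continue beyond $\tau_*$, we give each pass its own track in three new coordinates. Separating the tracks lets us adjust the gradients so that little energy is dissipated. The width of a spiral adjusts the arrival time.

Take $R=\mu^3$. Let $\tau\ge\tau_*$ be a stop, and let $n$ be any integer with
$$3\le n-2r\le5,\qquad\mu^2n\le\varepsilon .$$
Note that $\mu n\gtrsim1$. Here $\varepsilon$ is a small absolute constant, and implied constants do not depend on it. We take $\mu$ small after fixing $\varepsilon$. All $o(\cdot)$ terms are uniform as $\mu\to0$.

The pass receives a *block* $\mathbb R\times\mathbb C$, orthogonal to $\mathbf e$ and to all other blocks. For a parameter $\Lambda>0$, set
$$u_k=\tfrac{2k}n-1,\qquad s_k=1-u_k^2,\qquad\lambda=n^{-1/4},\qquad\omega=n^{-4/5},\qquad Z_k=\Lambda n^{3/10}e^{\mathrm i\omega k},$$
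$$Y_k=(\lambda u_k,\ s_k^4Z_k),\qquad\nu_k=\tfrac\tau t\Delta Y_k,\qquad\chi_k=1-\sqrt{1-\|\nu_k\|^2},\qquad V_k=(1-\chi_k)\mathbf e+\nu_k .$$
Assume inductively that $y=\Theta_{\tau-1}w_{\tau-1}^\perp/\tau$ lies in the preceding block and has $\|y\|\le2\lambda$. Initially $y=0$. For $c\in[\frac{1-b}2,1-5\lambda^2]$, put
$$v_\tau=-c\,\mathbf e+Y_0-y,\qquad v_{\tau+k}=V_k .$$
Then $\|v_\tau\|<1$ and $\Theta_tw_t^\perp=\tau Y_k$. Next define
$$m_k=\mu^2+\mu s_k^8,\qquad\eta_k=\tfrac12\mu^2+\mu n^{-1/2}s_k^8,\qquad a_k=\mu n(s_k^9+n^{-3/2}),\qquad\psi_k=c_1a_k,$$
where the absolute constant $c_1\in(0,1]$ is fixed below. Finally, for $1\le k\le n$, let
$$N_k=\hat F_0(U_n^\parallel)-\hat F_0(U_k^\parallel)+\psi_n-\psi_k+\sum_{k<i\le n}\eta_i,$$
$$G_t=-2N_kV_k,\qquad f_t=h^2\left(\hat F(X_k^\parallel)+\psi_k\right).$$
Thus $\Gamma_1=-\frac\tau{\tau+1}N_1V_1$, and $\Gamma_k=-\frac\tau t\Delta(NV)_k$ for $k\ge2$. Write $\delta_k=\Gamma_k^\parallel-\hat F'(X_k^\parallel)$.

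**Lemma 4.** *For suitable $c_1$, $c$ and $\Lambda$, this is a valid pass, the inductive assumption is preserved, and the following hold.*

1. *For every $k$, we have $\langle\Gamma_k^\perp,X_k\rangle\ge3\psi_k$ and $\delta_k^2+\|\Gamma_k^\perp\|^2\lesssim\psi_k$. For all real $x$,*
$$|\delta_k|\,|x-X_k^\parallel|\le\tfrac12B_{\hat F}(x,X_k^\parallel)+\psi_k .$$
2. *For distinct times $s,t\in[\tau+2,\tau+n]$, we have $Q(s,t)>0$ and $Q(s,t)\gtrsim\|g_s-g_t\|^2$.*
3. *We have $-r-X_1^\parallel\gtrsim1$, and $|X_k^\parallel|\le r$ for $k\ge2$. Also, $\lambda\|\Gamma_k^\perp\|=o(1)$ and $\|\Gamma_1^\perp\|\|X_k^\perp\|=o(1)$ for every $k$.*

*Proof.* Put $\bar s_k=s_k+n^{-1/5}$ and $\beta_k=s_k^4+n^{-3/4}$. These quantities, like $m_k$, $\eta_k$ and $a_k$, change by bounded factors between consecutive indices. From $1/n\lesssim\mu\le\sqrt{\varepsilon/n}$,
$$\bar s_k^4\lesssim\beta_k,\quad\mu\beta_k^2\lesssim m_k,\quad\mu n\bar s_k\beta_k^2\lesssim a_k,\quad\mu m_k\le\eta_k\le\tfrac12m_k,\quad\mu n^{-3/5}\beta_k^2+R\mu n\lesssim\varepsilon\eta_k.\tag{7}$$
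For $\Lambda\asymp1$ and $j=0,1,2$, the product rule gives
$$\|\Delta^j\nu_k\|\lesssim\omega^jn^{-1/2}\beta_k,\qquad|\Delta^j\chi_k|\lesssim\omega^j\beta_k^2/n.\tag{8}$$

*Step 1: choosing $\Lambda$.* With $A=\frac14\int_{-1}^1(1-u^2)^8\,du$, summing (6) gives
$$X_n^\parallel-r=(n-2r)+1-b-c-A\Lambda^2+o(1).$$
Here $(n-2r)+1-b-c\in[2,6]$. Each $V_k^\parallel$ is strictly decreasing in $\Lambda$, and hence so is $X_n^\parallel$. So a unique $\Lambda(c)\asymp1$, continuous in $c$, gives $X_n^\parallel=r$.

With this choice, $U_k^\parallel=ru_k+O(1)$ and $|X_k^\parallel|\le r$ for $k\ge2$. Moreover,
$$\hat F_0''(x)=(1+o(1))m_k\quad\text{whenever }|x-ru_k|\le\sqrt n.\tag{9}$$
Since $N_n=0$ and $X_n^\parallel=r$, time $\tau+n$ is a stop, with a nonnegative parameter of size $o(1)$. Since $\|Y_{n-1}\|\le(1+o(1))\lambda$, the assumption on $y$ is preserved.

*Step 2: choosing $c$.* Let $q=\hat F_0'(r)\asymp\mu n$ and $\kappa=b+2c-1\ge0$. Then $X_1^\parallel=-r-\kappa+o(1)$. Since $\sum\eta_i\lesssim\sqrt\varepsilon$,
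$$N_1=q(2-b-c)+O(\sqrt\varepsilon),\qquad\delta_1=q+\kappa-N_1+o(1)=\kappa-q(1-b-c)+O(\sqrt\varepsilon).$$
At $c=\frac{1-b}2$ we have $\delta_1<0$, because $q\gtrsim1$ and $b\le0.9$. At $c=1-5\lambda^2$ we have $\delta_1>0$, because $q\lambda^2\lesssim\sqrt\varepsilon$. Choose $c$ with $\delta_1=0$. Then
$$\kappa(2+q)=q(1-b)+O(\sqrt\varepsilon),$$
so $\kappa\gtrsim1$. Also $N_1=q+\kappa+o(1)\asymp\mu n$.

*Step 3: the gradients.* We have $|\Delta\psi_k|\lesssim\mu\beta_k^2$ and $|\Delta^2\psi_k|+|\Delta\eta_k|\lesssim\mu\omega\beta_k^2$. Taylor's formula and (6)–(9) give
$$-\Delta N_k=\hat F_0'(U_k^\parallel)+O(m_k),\qquad-\Delta^2N_k=(1+O(\varepsilon))m_k.\tag{10}$$
So $N$ is concave, with $|\Delta N_k|\lesssim\mu n$. Its end values are $N_1\asymp\mu n$ and $N_n=0$, and its middle value is $\asymp\mu n^2$. Therefore
$$N_k\asymp\mu n^2s_k.\tag{11}$$
In particular $N_k>0$ for $k<n$, so $V_k$ is the correct oracle output.

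By (8), (10) and (11), for all $k$,
$$|\delta_k|\lesssim\mu^2+\mu n^{1/5}\beta_k^2,\qquad\|\Gamma_k^\perp\|\lesssim\mu n^{7/10}\bar s_k\beta_k.\tag{12}$$
For $k\ge3$, the same estimates give
$$\Delta\Gamma_k^\parallel=(1+O(\varepsilon))m_k,\qquad\|\Delta\Gamma_k^\perp\|\lesssim\mu n^{-1/10}\beta_k.\tag{13}$$
Since $\|X_k^\perp\|\lesssim n^{3/10}$, the two products in part 3 are $O(\mu n^{9/20})$ and $O(\mu n^{1/20})$. Both are $o(1)$, which completes part 3.

*Step 4: part 1.* For $k\ge2$ we have $\Gamma_k^\perp=-\frac\tau t(N_{k-1}\Delta\nu_k+\nu_k\Delta N_k)$. The complex components of $X_k$ and of $-\omega^{-2}\Delta\nu_k$ both have the form $Z_k(s_k^4+O(n^{-1/5}\bar s_k^3))$. So the complex coordinate contributes
$$\tfrac\tau t\Lambda^2N_{k-1}s_k^8/n+O(\mu n^{4/5}\bar s_k^8)$$
to $\langle\Gamma_k^\perp,X_k\rangle$. The main term is $\gtrsim\mu ns_k^9$. The error is $O(n^{-1/30}a_k)$, because $a_k\asymp\mu n(s_k+n^{-1/6})^9$.

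By (10), the real coordinate of the block contributes
$$\tfrac{2\lambda^2}nu_k\hat F_0'(ru_k)+o(\mu\lambda^2).$$
The main term is $\gtrsim\mu\lambda^2u_k^2$, since $\hat F_0'$ is odd and is concave on $[0,r]$. As $u_k^2+s_k=1$, the two contributions add up to $\gtrsim a_k$.

For $k=1$, the block component of $X_1$ is $(2+o(1))Y_0$. Hence $\langle\Gamma_1^\perp,X_1\rangle=(4+o(1))N_1\lambda^2/n\gtrsim a_1$. No implied constant so far depends on $c_1$, so we can fix $c_1$ to obtain the first inequality of part 1.

By (7) and (12),
$$\|\Gamma_k^\perp\|^2=o(a_k),\qquad|\delta_k|\lesssim n^{1/5}m_k,\qquad\delta_k^2/m_k\lesssim\mu^2+\mu n^{2/5}\beta_k^2\lesssim\sqrt\varepsilon\,a_k .$$
This gives the second inequality.

For the third, consider $|\delta_k||x-X_k^\parallel|-\frac12B_{\hat F}(x,X_k^\parallel)$, which is concave on each side of $X_k^\parallel$. By (9), it is at most $2\delta_k^2/m_k\le\psi_k$ within distance $\sqrt n/2$ of $X_k^\parallel$. It is negative at that distance, and hence also beyond it.

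*Step 5: part 2.* Write $\hat Q(j,k)=Q(\tau+j,\tau+k)/h^2$, and let $k\ge3$. By (6), (8) and (12), replacing the $X$'s by the $U$'s in $\hat Q(k-1,k)$ costs $O(\mu n^{-3/5}\beta_k^2)$. Since the $V_k$ are unit vectors,
$$\langle\Gamma_k,\Delta U_k\rangle=-\Delta N_k-\tfrac12N_{k-1}\|\Delta V_k\|^2+O(R\mu n).$$
The middle term is also $O(\mu n^{-3/5}\beta_k^2)$. The definition of $N_k$ and (7) now give
$$\hat Q(k-1,k)=(1+O(\varepsilon))\eta_k.$$

For $i,l\ge3$, we have $\Delta X_i=\mathbf e+O(n^{-1/2})$ and $\mu n^{-3/5}\beta_l\le\mu n^{-1/10}(\beta_l^2+1/n)=o(m_l)$. So (13) gives
$$\langle\Delta\Gamma_l,\Delta X_i\rangle=(1+O(\varepsilon))m_l\gtrsim\mu^2 .$$
In particular, $\hat Q(k,k-1)=\langle\Delta\Gamma_k,\Delta X_k\rangle-\hat Q(k-1,k)\gtrsim m_k$.

For $2\le j<k$, telescoping gives
$$\hat Q(j,k)=\sum_{j<i\le k}\hat Q(i-1,i)+\sum_{j<i<l\le k}\langle\Delta\Gamma_l,\Delta X_i\rangle,$$
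$$\hat Q(k,j)=\sum_{j<i\le k}\hat Q(i,i-1)+\sum_{j<l<i\le k}\langle\Delta\Gamma_l,\Delta X_i\rangle .$$
By (7) and (13), $\|\Delta\Gamma_i\|^2\lesssim\mu m_i\lesssim\min(\eta_i,\mu^2)$. So both expressions are positive and $\gtrsim(\sum_{j<i\le k}\|\Delta\Gamma_i\|)^2$. ∎

**Reaching time $T$** — Let $1/\mu=\lceil(2T/\varepsilon)^{1/5}\rceil$. Then $\tau_*\asymp\mu^{-4}=o(T)$. From any stop $\tau\in[\tau_*,T]$, Lemma 4 allows both $n=\lceil R\tau\rceil+3$ and $n=\lceil R\tau\rceil+4$.

By induction, the numbers obtained from $\tau_*$ by $j$ such increments form an interval of at least $j+1$ integers. Take the largest $j$ for which this interval starts at or before $T$. It starts within $RT+4\lesssim\mu^{-2}$ of $T$, while $j\gtrsim1/R=\mu^{-3}$. So it contains $T$, and we can arrange for a spiral pass to end exactly at $T$.

**Interpolation** — Let $\Psi_t=f_t-F(x_t^\parallel)$. This is zero for $t\le\tau_*$ and positive afterwards. By part 1 of Lemma 4, for all $s,t$,
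$$Q(s,t)\ge\tfrac12B_F(x_s^\parallel,x_t^\parallel)+\Psi_s+\Psi_t-\langle g_t^\perp,x_s\rangle,$$
$$\|g_s-g_t\|^2\lesssim B_F(x_s^\parallel,x_t^\parallel)+\Psi_s+\Psi_t .$$
For $s\ne t$, the inner product vanishes unless $t$ is in a spiral pass and $s$ is in the same pass or is the first time of the next one. There are two such cases.

- Neither time is the first of a pass. Then part 2 applies.
- At least one is the first of a pass. By part 3, the interval between $x_s^\parallel$ and $x_t^\parallel$ contains a piece of length $\gtrsim h$ outside $[-R,R]$, so $B_F\gtrsim h^2$. A first query has $\|x^\perp\|\lesssim\lambda h$, so part 3 also gives $|\langle g_t^\perp,x_s\rangle|=o(h^2)$.

Hence (1) holds for a sufficiently large absolute $L\ge3$. For $s\ne t$, it is strict whenever either index exceeds $\tau_*$ or equals $t^\circ$.

**Removing ties** — Add a new orthogonal unit vector $\mathbf e'$, and put $\tilde v_t=v_t+\sqrt{1-\|v_t\|^2}\,\mathbf e'$. Let $0=t_0<t_1<\dots<t_p=\tau_*$ be the times up to $\tau_*$ with $G_t=0$. Let $c_i^*=v_{t_i}^\parallel\in(-1,1)$.

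Treat $c_i=v_{t_i}^\parallel$ for $i<p$ as variables. Freeze the other $v_t$, use the gradients of $F$, and set
$$\mathcal G(c)=(G_{t_1}^\parallel,\dots,G_{t_p}^\parallel).$$
Its $i$-th entry depends only on $c_0,\dots,c_{i-1}$. It is strictly increasing in $c_{i-1}$, because $F'$ is strictly increasing. So $\mathcal G$ is continuous and injective, with $\mathcal G(c^*)=0$. It therefore has local degree $\pm1$ at $c^*$.

For small $\zeta>0$, modify the run up to $\tau_*$ as follows.

- Start at $v_0=c_0\mathbf e-\frac12\mathbf e'$, and keep $g_t^\parallel=F'(x_t^\parallel)$.
- Set $G_t^\perp=-\zeta\mathbf e'$ for $1\le t<t^\circ$, and $G_t^\perp=-\zeta\tilde v_{\tau_*}^\perp/\|\tilde v_{\tau_*}^\perp\|$ for $t^\circ\le t\le\tau_*$.
- At times $t_1,\dots,t_p$, let $v_{t_i}$ be the unit vector with $v_{t_i}^\parallel=c_i$ and $v_{t_i}^\perp$ along $-G_{t_i}^\perp$, where $c_p=c_p^*$.
- At all other times, set $v_t=-G_t/\|G_t\|$.

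This is a valid run exactly when
$$G_{t_i}^\parallel+\zeta c_i/\sqrt{1-c_i^2}=0\qquad(i=1,\dots,p).$$
The left sides are continuous in $c$ and converge to $\mathcal G$ uniformly near $c^*$ as $\zeta\to0$. By stability of the degree, there are solutions $c(\zeta)\to c^*$.

For $t\le\tau_*$, take $f_t=\tilde F(x_t)$, where
$$\tilde F(x)=F(x^\parallel)+\zeta\min(\langle x,\mathbf e'\rangle,0)^2 .$$
Only $x_1$ has a negative $\mathbf e'$-coordinate. So $g_t=\nabla\tilde F(x_t)$ for all $t\le\tau_*$ other than $t^\circ$, and (1) holds among these times.

For $t>\tau_*$, keep $f_t$, replace $v_t$ by $\tilde v_t$, and replace $G_t$ by $-\max(\|G_t\|,\zeta)\tilde v_t$. Now no $G_t$ with $t\ge1$ vanishes.

As $\zeta\to0$, all gradients and values converge to the original ones. So do the queries, apart from their bounded $\mathbf e'$-coordinates. Hence every $Q(s,t)$ converges to its original value. The remaining inequalities in (1) were strict, so they persist for small $\zeta$.

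Let $f$ interpolate these data. Since $\|g_T\|\lesssim\mu R$ and $\|w_T-x_T\|\lesssim1/T=o(R)$, for small $\zeta$ we have
$$f(w_T)-f(w^*)\ge f_T+\langle g_T,w_T-x_T\rangle-f_1\gtrsim\mu R^2=\mu^7\asymp T^{-7/5}.\qquad∎$$

### A.3 Proof of Theorem 3

Use only the straight passes of Section A.2, with $R=\mu$, and let $T=\tau_*\asymp\mu^{-2}$. Set $v_T=0$ and remove ties as above. Now $G_t^\perp=-\zeta\mathbf e'$ for all $1\le t\le T$. So the result is exactly the run of PA on the 3-smooth function $\tilde F$ over the unit disc.

We have $|w_T^\parallel|\ge R-O(1/T)\ge R/2$ and $\min\tilde F=0$. The error is therefore $\gtrsim\mu R^2\asymp T^{-3/2}$.

Take $f=\tilde F/3$. Since $G_t\ne0$ for $1\le t\le T$, the iterate $w_T$ is continuous in the perturbation vector $\theta\xi$ at zero. The lower bound thus persists for all small $\theta$, uniformly in $\xi$. ∎

### A.4 Proof of Theorem 4

Use the normalization and notation of Section A.1. Now $\Theta_t=t(t+1)(t+2)/3$ and $\Theta_t\gamma_t^2\le3t$. A rejection only lowers $E_t$, so (2) still holds.

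Call $t\ge1$ *slow* if $\|G_t\|_*\le2\rho t$. By (2), we always have $E_t\le E_{t-1}+2t$, and $E_{t+1}\le E_t$ unless $t$ is slow.

We claim that $E_t\le K\rho t$ for a large absolute $K$. Suppose this first fails at $T+1$. Then $T+2>K$, the time $T$ is slow, and $\Theta_T\ell_T\ge(K-4)\rho T$.

Let $S=\lceil0.9T\rceil$, and let $r$ be the first slow time in $[S,T]$. Since $\ell_t$ is nonincreasing,
$$\Theta_r\ell_T\le E_r\le E_S\le0.91K\rho T.$$
Thus $\Theta_r\le0.92\,\Theta_T$, and so $\sum_{r<t\le T}\gamma_t\ge0.08$. Monotonicity also gives $\Theta_t\ell_t\ge0.7K\rho T$ on $[S,T]$. Hence $\sigma_t\le0.3K\rho T$ there.

Put $P_t=\langle G_t,w_t-w^*\rangle$ and $P_t'=\langle G_t,w_{t-1}-w^*\rangle$. As in Lemma 2,
$$P_t'\ge P_{t-1}+\theta_t\left(\ell_{t-1}-\tfrac12\gamma_t^2\right)\ge P_{t-1}+\gamma_t(\Theta_t\ell_t-2t).$$
A rejected step has $P_t=P_t'$. An accepted step has $P_t=(1-\gamma_t)P_t'-\gamma_t\sigma_t$. In both cases, for $r<t\le T$,
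$$P_t\ge\lambda_tP_{t-1}+0.3\,\gamma_tK\rho T,\qquad\lambda_t\in\{1,1-\gamma_t\}.$$
Products of consecutive $\lambda_t$ in this range lie in $[0.7,1]$, and $|P_r|,|P_T|\le2\rho T$. Unrolling the recursion gives $4\ge0.7\cdot0.3\cdot0.08\,K$, which is false for large $K$. Therefore $\ell_t\le E_t/\Theta_t\le3K\rho/t^2$. ∎
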